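# An Uncertainty Principle for Radialsymmetric Kernels with Support of Finite Area, and the Cost of Riemann-Sum Poverty Index Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ciss, Sinclair, Bangoura and Diakhaby recently estimated the bidimensional Foster, Greer and Thorbecke (FGT) index by a Riemann sum of a radialsymmetric kernel estimator, with mesh equal to the bandwidth. We determine how far the choice of kernel can reduce its variance. For a bounded density and an integrable, square-integrable radial kernel $K$, the constant in the limiting variance is $1+\mathcal E(K)$, where $\mathcal E(K)=\sum_{m\in\mathbb Z^2\setminus\{0\}}|\hat K(m)|^2$. This corrects the published constant $\int K^2$. Our main result is that if such a kernel vanishes outside a set of area $A\ge2$, then
$$\mathcal E(K)\ge \exp\big(-CA\sqrt{\log A}\,\big)\int K^2 .$$
The set may be unbounded and have infinitely many components, and no smoothness or sign condition is imposed on $K$. In particular, no square-integrable radial function with support of finite area generates a partition of unity on the square lattice. An example shows that the exponent is optimal up to the constant $C$. The area measures the number of nonzero terms per observation, so this determines the order of the least cost at which a radial kernel reaches a given excess variance.

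**Keywords:** Bidimensional Poverty Index, Radialsymmetric Kernel, Riemann Sums, Partition of Unity, Uncertainty Principle, Sums of Two Squares

## 1. Introduction and Motivations

Bivariate kernel estimators are usually built from either a product kernel $k(u_1)k(u_2)$ or a radialsymmetric kernel $k(|u|)$, called radial below. For density estimation the two behave similarly. They differ in an essential way when the estimate is summed over a grid.

Let $X=(X_1,X_2)$ be a pair of nonnegative indicators of well-being with density $f$. For poverty lines $z=(z_1,z_2)$ and aversion parameters $\alpha_1,\alpha_2\ge0$, the bidimensional version [7] of the FGT index [8] is
$$P(z,\alpha)=\int wf,\qquad w(x)=\prod_{i=1}^2\Big(1-\frac{x_i}{z_i}\Big)^{\alpha_i}\mathbf 1_{[0,z_i]}(x_i).$$
Given independent copies $X^{(1)},\dots,X^{(n)}$ of $X$, the empirical estimator is $\widehat P_n=n^{-1}\sum_kw(X^{(k)})$. Dia [6] introduced a Riemann-sum kernel estimator in one dimension, and Ciss et al. [4] extended it using product kernels. Ciss et al. [5] then proposed
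$$P_n^K=\frac1n\sum_{k=1}^n\sum_{m\in\mathbb Z^2}w(hm)\,K\Big(\frac{X^{(k)}}h-m\Big)\tag{1}$$
with $K$ radial. Here $h=(h_1,h_2)$, and products and quotients are taken coordinatewise. Their motivations include computational cost and efficiency. We ask how small the variance of (1) can be for a given number of nonzero terms per observation.

We shall see that (1) matches the limiting variance of $\widehat P_n$ when $\sum_mK(x-m)=1$ almost everywhere, and otherwise exceeds it as soon as $P(z,\alpha)>0$. Wu [20] and Nilchian et al. [18] showed that this partition of unity is impossible for a compactly supported radial function. The same obstruction appears in the Steinhaus tiling problem, where lower bounds for decay at infinity are also known; see Beck [2], Kolountzakis and Wolff [12], and the account in [11]. Kovrijkine [13] compared the $L^2$ norms of a function and of its rotated periodizations in higher dimensions.

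The cost of (1), however, depends on the area of the support and not on its diameter. A kernel carried by many thin, distant rings is cheap, and its Fourier transform need not be entire. The classical uncertainty principles for sets of finite measure, due to Benedicks [3], Amrein and Berthier [1] and Nazarov [17], need control of the Fourier transform outside a set of finite measure. We control it only on a discrete family of circles. Kulikov, Nazarov and Sodin [14] treat discrete sets on the line, but their gap conditions are not met here, because sums of two squares have unbounded gaps.

We prove a lower bound that depends on the area alone and has an exponent of the correct order. To our knowledge, even the impossibility of a radial partition of unity with support of finite area is new.

## 2. Construction of the Excess Variance from the Riemann Sum

Write $\hat g(\xi)=\int g(x)e^{-2\pi ix\cdot\xi}dx$. Let $\|g\|$ be the $L^2$ norm and $\|g\|_*=\|g\|_1+\|g\|$. Let $\mathcal R$ be the space of real radial functions in $L^1(\mathbb R^2)\cap L^2(\mathbb R^2)$. We use the same letter for a radial function and its profile.

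For $g\in\mathcal R$ put
$$\mathcal S_hg(x)=\sum_mw(hm)g(x/h-m),\qquad \Phi_g(x)=\sum_mg(x-m),$$
$$\mathcal E(g)=\sum_{m\ne0}|\hat g(m)|^2,\qquad A(g)=|\{g\neq0\}|.$$
Thus $P_n^K=n^{-1}\sum_k\mathcal S_hK(X^{(k)})$. The Fourier coefficients of $\Phi_g$ are the $\hat g(m)$, so
$$\int_{[0,1]^2}\Phi_g^2=\Big(\int g\Big)^2+\mathcal E(g).\tag{2}$$
We call $\mathcal E(K)$ the *excess variance* of $K$. It involves the profile of $\hat K$ only on the set
$$\Lambda=\{|m|:m\in\mathbb Z^2\setminus\{0\}\}.$$

**Hypotheses.** The statistical statements use the following assumptions.

**(H)** $K\in\mathcal R$ and $\int K=1$.

**(C)** $f$ is bounded, $z_1,z_2>0$ and $\alpha$ are fixed, and $h_1,h_2\to0$ as $n\to\infty$.

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a\ll b$ for $|a|\le Cb$.

## 3. Efficiency Properties of the Estimator

### 3.1. The Limiting Variance

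**Theorem 1.** For every $g\in\mathcal R$ we have $\mathcal E(g)\le C\|g\|_*^2$.

**Theorem 2.** Under (H) and (C), $\mathbb EP_n^K\to P(z,\alpha)$ and
$$n\,\mathbb V\mathrm{ar}(P_n^K)\to(1+\mathcal E(K))\,P(z,2\alpha)-P(z,\alpha)^2 .$$
If $A(K)<\infty$, the expected number of nodes $hm\in[0,z_1]\times[0,z_2]$ with $K(X/h-m)\ne0$ tends to $A(K)P(z,0)$.

**Remark 1.** Theorems 3 and 4 of [5] have $\int K^2$ in place of $1+\mathcal E(K)$. By (2), $1+\mathcal E(K)=\sum_{l\in\mathbb Z^2}(K*K)(l)$, and $\int K^2$ is only the term $l=0$. The other terms come from overlapping translates and do not disappear as $h\to0$. For the radial Epanechnikov kernel and $\alpha=0$, the published limit would be negative whenever $P(z,0)>4/(3\pi)$.

### 3.2. The Lower Bound and Its Sharpness

**Theorem 3.** Let $A\ge2$. Every $K\in\mathcal R$ with $A(K)\le A$ satisfies
$$\mathcal E(K)\ge e^{-CA\sqrt{\log A}}\,\|K\|^2.\tag{3}$$
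More generally, for every $K\in\mathcal R$ and every rotation-invariant measurable set $E$ with $|E|\le A$,
$$\|K\|^2\le e^{CA\sqrt{\log A}}\big(\mathcal E(K)+\|K\mathbf 1_{E^c}\|_*^2\big).\tag{4}$$

**Theorem 4.** For every sufficiently large $A$ there is a compactly supported radial probability density $K$ of class $C^2$ with $A(K)\le A$ and $\mathcal E(K)\le e^{-cA\sqrt{\log A}}$.

Under (H), the Cauchy–Schwarz inequality gives $\|K\|^2\ge1/A(K)$. The next two corollaries follow at once.

**Corollary 1.** Assume (H), (C), $\mathbb V\mathrm{ar}\,w(X)>0$, and $A(K)\le A$ with $2\le A<\infty$. Then
$$\lim_{n\to\infty}\frac{\mathbb V\mathrm{ar}(P_n^K)}{\mathbb V\mathrm{ar}(\widehat P_n)}\ge1+\mathcal E(K)\ge1+e^{-CA\sqrt{\log A}}.$$

**Corollary 2.** For all sufficiently small $\varepsilon>0$, the infimum of $A(K)$ over kernels satisfying (H) and $\mathcal E(K)\le\varepsilon$ lies between two constant multiples of
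$$\frac{\log(1/\varepsilon)}{\sqrt{\log\log(1/\varepsilon)}}.$$

### 3.3. Auxiliary Results

Theorem 3 rests on four lemmas. The first compares a lattice sum with an integral, wherever the mass of $g$ is located.

**Lemma 1.** Let $W$ be smooth and supported in $[1/2,2]$. For $T\ge1$ and $g\in\mathcal R$,
$$\Big|\sum_mW\Big(\frac{|m|}T\Big)|\hat g(m)|^2-\int W\Big(\frac{|\xi|}T\Big)|\hat g(\xi)|^2d\xi\Big|\ll\|W\|_{C^3}T^{-1/200}\|g\|_*^2 .$$

From now on $L$ is a sufficiently large integer and $p=2002$. The second lemma confines a kernel with very small excess variance to a disc of polynomial radius, in both space and frequency.

**Lemma 2.** If $K\in\mathcal R$, $\|K\|=1$, $A(K)\le L$ and $\mathcal E(K)\le e^{-2L}$, then
$$\|K\|_{L^2(|x|>L^p)}+\|\hat K\|_{L^2(|\xi|>L^p)}\le L^Ce^{-L}.$$

The last two lemmas allow the spatial radius to be halved repeatedly. Put
$$\lambda=\sqrt{\log L},\qquad R_0=\sqrt{L/\lambda},\qquad G=\lceil L/\log^3L\rceil .$$
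For $R_0\le R\le2L^p$ let $\ell=G/(100R)$. Call an interval $[j\ell,(j+1)\ell]$, $j\in\mathbb N$, *deficient* if it contains fewer than $G$ points of $\Lambda$.

**Lemma 3.** There is an absolute constant $C_1$ such that the deficient intervals contained in $[C_1R\lambda,L^{p+1}]$ have total length at most $RL^{-1/6}$. When $R=R_0$ there are none.

Let $\Omega_R$ be the union of these intervals and $[0,2C_1R\lambda]$. Let
$$\Sigma_R=\{\rho\in[0,L^p]:\operatorname{dist}(\rho,\Omega_R)\le L/R\}.$$

**Lemma 4.** Let $g\in\mathcal R$ vanish for $|x|>R$, with $\|g\|\le1$. For $\rho\in[0,L^p]\setminus\Sigma_R$,
$$|\hat g(\rho)|\le e^{CL/\log^2L}\big(\mathcal E(g)^{1/2}+e^{-L}\big).$$

## 4. Examples

### 4.1. Table of Outcomes

The values below are exact. They are obtained by integrating $\Phi_K^2$, which for the discs amounts to adding areas of overlap.

**Table 1.** *Cost and variance constant of some kernels.*

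| Kernel | $A(K)$ | $\int K^2$ | $1+\mathcal E(K)$ |
|---|---|---|---|
| Uniform on a unit square | $1$ | $1$ | $1$ |
| Product triangular on $[-1,1]^2$ | $4$ | $4/9$ | $1$ |
| Product Epanechnikov on $[-1,1]^2$ | $4$ | $9/25$ | $(81/80)^2$ |
| Uniform on the disc of radius $1/2$ | $\pi/4$ | $4/\pi$ | $4/\pi$ |
| Uniform on the unit disc | $\pi$ | $1/\pi$ | $(17\pi/3-2\sqrt3-4)/\pi^2$ |

### 4.2. Commentary

The first two rows show that Theorem 3 fails for product kernels. So does Theorem 1. The function $k=\sum_{j\ge1}\mathbf 1_{[j,j+j^{-2}]}$ is bounded and integrable, but its periodization is $\lfloor x^{-1/2}\rfloor$ on $(0,1)$. Hence $k(x_1)k(x_2)$ has infinite excess variance.

The restriction on the area is also necessary. A radial Schwartz kernel whose Fourier transform is supported in the unit disc has $\mathcal E(K)=0$. Inequality (4) limits how well such a kernel can concentrate on any union of rings.

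## 5. Details of the Main Proofs

### 5.1. Known Results and Preliminary Estimates

Let $\sigma_r$ be the uniform probability on the circle of radius $r$. Then $\hat\sigma_r(\xi)=J(r|\xi|)$, where $J(u)=J_0(2\pi u)$. We use the following results.

**(F1)** (Nazarov [17], Jaming [10].) If $u\in L^2(\mathbb R^d)$ vanishes outside $E$, and $E,\Sigma$ have finite measure, then $\|u\|\le Ce^{C\beta}\|\hat u\|_{L^2(\Sigma^c)}$. For $d=1$ one may take $\beta=|E||\Sigma|$. For $d=2$ and $\Sigma$ a disc of radius $Y$, one may take $\beta=|E|^{1/2}Y$.

**(F2)** (Huxley [9].) We have $\Delta(s):=\#\{m:|m|\le s\}-\pi s^2\ll(1+s)^{0.63}$. Also, by the divisor bound, a circle $|x|=s$ carries $O_\epsilon((1+s)^\epsilon)$ lattice points.

**(F3)** (Matomäki and Radziwiłł [16, Corollary 1.2(i)].) Let
$$\delta_Z=\prod_{q\le Z,\ q\equiv3\ (4),\ q\text{ prime}}(1-1/q)\asymp(\log Z)^{-1/2}.$$
There is $c_1>0$ such that, for $2\le N\le Z$ and all but $O(ZN^{-1/3})$ integers $x\in[Z,2Z]$, the interval $(x,x+N/\delta_Z]$ contains more than $c_1N$ sums of two squares.

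**(F4)** (Hankel's representation [19].) We have $J(u)=\sum_\pm e^{\pm2\pi iu}a_\pm(u)$, where $a_\pm$ is holomorphic and $O(|u|^{-1/2})$ in $|\arg u|<\pi/4$. By Cauchy's inequalities,
$$|a_\pm^{(j)}(u)|\le C^{j+1}j!\,u^{-1/2-j}\qquad(u>0,\ j\ge0).$$

We also need three elementary tools. First, let $\varphi_{\delta,N}$ be the $N$-fold convolution of the uniform density on the disc of radius $\delta/N$. It is supported in $|x|\le\delta$. The uniform density on the unit disc has transform $J_1(2\pi|\xi|)/(\pi|\xi|)$, so
$$|\hat\varphi_{\delta,N}(\xi)|\le\big(N/(\delta|\xi|)\big)^N.\tag{5}$$

Second, let $\psi$ be a radial Schwartz function of integral one, and put $\psi_t(x)=t^2\psi(tx)$. Poisson summation gives
$$B_t(\rho):=\sum_m(\psi_t*\sigma_\rho)(m)-1=\sum_{l\ne0}\hat\psi(l/t)J(\rho|l|).\tag{6}$$

Third, for $T,t\ge1$ and $y\geq 0$ put
$$D_{T,t}(y)=\sum_{l\in\mathbb Z^2,\ |l|\ge t}|l|^{-1/2}\big(1+T\big||l|-y\big|\big)^{-3}.$$
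For each fixed $\epsilon>0$ we claim that
$$D_{T,t}(y)\ll_\epsilon T^\epsilon y^{-1/2}(1+y/T)\quad(y\ge1),\qquad D_{T,t}(y)\ll T^{-3}\quad(y\le t/2),\tag{7}$$
$$\int_{r-b}^{r+b}D_{T,t}(y)\,dy\ll r^{1/2}b/T\qquad(1\le b\le r/2).\tag{8}$$

To see this, note that the annulus $y\le|x|\le y+1/T$ contains $O_\epsilon(T^\epsilon(1+y/T))$ lattice points. For $y\le T^3$ this follows from the divisor bound, since $|l|^2$ takes $O(1+y/T)$ values there. For $y>T^3$ it follows from the bound on $\Delta$, since $y^{2/3}\le y/T$.

Summing over such annuli gives the first bound in (7) for the terms with $|l|\ge y/2$. The other terms total $O(y^2(Ty)^{-3})$. The second bound follows from $|l|-y\ge|l|/2$. In (8), the points with $k\le|l|<k+1$ contribute
$$O\big(k^{1/2}T^{-1}(1+\operatorname{dist}(k,[r-b,r+b]))^{-2}\big),$$
and we sum over $k\ge1$.

### 5.2. The Limiting Variance

#### 5.2.1. Proof of Lemma 1

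Comparing the sum with the integral by Poisson summation on dyadic shells follows [12, 13]. In the plane we need in addition radial symmetry and an exponent below $2/3$ in (F2).

Assume $\|W\|_{C^3}=1$. We may take $T$ large, since $|\hat g|\le\|g\|_1$. Define $v$ by $\hat v(\xi)=W(|\xi|/T)\hat g(\xi)^2$, noting that $\hat g$ is real. As $v$ is the convolution of $g*g$ with a Schwartz function, Poisson summation shows that the difference to be estimated is $\sum_{l\ne0}v(l)$.

Put $t=T^{0.36}$ and $b=T^{0.34}$. Choose $\psi$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on the unit disc. Since $v(l)=\int\hat v(\xi)J(|\xi||l|)d\xi$, formula (6) gives
$$\Big|\sum_{l\ne0}v(l)\Big|\le\int|\hat v(\xi)B_t(|\xi|)|\,d\xi+\sum_{|l|\ge t}|v(l)|.\tag{9}$$

*The integral.* Let $T/2\le\rho\le2T$ and $\Psi=\psi_t*\sigma_\rho$. We have $|\nabla\psi_t(x)|\ll t^3(1+t|x|)^{-5}$ and $\int(1+t|x-y|)^{-2}d\sigma_\rho(y)\ll(t\rho)^{-1}$. Hence
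$$\Psi'(s)\ll t^2\rho^{-1}(1+t|s-\rho|)^{-3}.$$
Partial summation and (F2) give
$$B_t(\rho)=-\int_0^\infty\Psi'(s)\Delta(s)\,ds\ll t\rho^{-0.37}\ll T^{-0.01}.$$
So the integral in (9) is $O(T^{-0.01}\|g\|^2)$.

*The sum.* We have $v(l)=\iint g(x)g(y)I(|x|,|y|,|l|)\,dx\,dy$, where
$$I(r,s,u)=2\pi\int W(\rho/T)J(r\rho)J(s\rho)J(u\rho)\,\rho\,d\rho .$$
For $0<s\le r$, (F4) and three integrations by parts give
$$I(r,s,u)\ll T^{1/2}(rsu)^{-1/2}\sum_\pm\big(1+T|u-(r\pm s)|\big)^{-3}.$$
The sum in (9) is therefore at most a constant times
$$\iint_{|y|\le|x|}|g(x)g(y)|\,M(|x|,|y|)\,dx\,dy,\qquad M(r,s)=\frac{T^{1/2}}{(rs)^{1/2}}\sum_\pm D_{T,t}(r\pm s).$$
Take $\epsilon=0.01$ in (7) and consider three regions.

(a) Suppose $s\ge b$. By (7), $D_{T,t}(y)\ll T^\epsilon(t^{-1/2}+y^{1/2}/T)$ for all $y\ge0$. Hence
$$M\ll T^\epsilon\big(T^{1/2}b^{-1}t^{-1/2}+T^{-1/2}\big)\ll T^{-0.01}.$$
This region contributes $O(T^{-0.01}\|g\|_1^2)$.

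(b) Suppose $s<b$ and $r\ge t/4$. By (7) and (8),
$$\int_0^bM(r,s)^2s\,ds\ll\frac Tr\int_{r-b}^{r+b}D_{T,t}(y)^2dy\ll T^\epsilon b\Big(\frac1r+\frac1T\Big)\ll T^{-0.01}.$$
By Cauchy–Schwarz, this region contributes $O(T^{-0.005}\|g\|_1\|g\|)$.

(c) Suppose $r<t/4$. Then $M\ll T^{-5/2}(rs)^{-1/2}$. By Cauchy–Schwarz in both variables, the contribution is $O(T^{-5/2}t\|g\|^2)$. ∎

#### 5.2.2. Proof of Theorem 1

Sum Lemma 1 over a smooth dyadic partition of unity, with $T=1,2,4,\dots$. The integrals total at most $\|g\|^2$, and the errors form a geometric series. ∎

Apply the same decomposition to a smooth step that rises from $0$ at $V$ to $1$ at $V+\tau$. For $g\in\mathcal R$, $V\ge1$ and $0<\tau\le V$, this gives
$$\int_{|\xi|\ge V+\tau}|\hat g|^2\le\sum_{|m|\ge V}|\hat g(m)|^2+C(V/\tau)^3V^{-1/200}\|g\|_*^2 .\tag{10}$$

#### 5.2.3. Proof of Theorem 2

We show that for $g\in\mathcal R$ and $j=1,2$,
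$$\int f\,(\mathcal S_hg)^j\to\int fw^j\cdot\int_{[0,1]^2}\Phi_g^j .\tag{11}$$

Suppose first that $g$ is bounded and compactly supported. Then $\mathcal S_hg$ is uniformly bounded, and $\mathcal S_hg(x)-w(x)\Phi_g(x/h)\to0$ at every continuity point of $w$. The bounded periodic functions $\Phi_g^j(x/h)$ converge weak-$*$ to their mean. This proves (11) for such $g$.

In general, for $h_1,h_2\le1$ at most $C_z/(h_1h_2)$ nodes have $w(hm)\ne0$, where $C_z$ depends only on $z$. By (2) and Theorem 1 applied to $|g|$,
$$\|\mathcal S_hg\|^2\le C_z\sum_l(|g|*|g|)(l)=C_z\int_{[0,1]^2}\Phi_{|g|}^2\le CC_z\|g\|_*^2 .$$
Since $f$ is a bounded probability density, both sides of (11) are continuous in $g$ for $\|\cdot\|_*$, uniformly in $h$. Truncating $g$ proves (11) on all of $\mathcal R$.

Taking $g=K$ gives the mean and the variance. Taking $g=\mathbf 1_{\{K\ne0\}}$, $\alpha=0$ and $j=1$ gives the number of nodes. ∎

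### 5.3. The Lower Bound and Its Sharpness

#### 5.3.1. Proof of Lemma 2

Put $E=\{K\ne0\}$, $T=L^{2000}$, $\tau=T/L$ and $\delta=eL/\tau$. Divide the plane into the rings $\Gamma_j=\{j/T\le|x|<(j+1)/T\}$. Let $U$ be the union of $\Gamma_0$ and of all rings with $|E\cap \Gamma_j|\ge\gamma|\Gamma_j|$, where $\gamma$ is a small absolute constant fixed below.

Then $|U|\ll L$. Since $|\Gamma_j|=\pi(2j+1)/T^2$, the set $U$ lies in a disc $|x|\le CLT$. Let $U_1$ and $U_2$ be its neighborhoods of radii $\delta$ and $2\delta$. Enlarging each ring separately gives
$$|U_2|\ll(\delta T)^2|U|\ll L^5 .$$

The radial function $\chi=\mathbf 1_{U_1}*\varphi_{\delta,L}$ takes values in $[0,1]$, equals $1$ on $U$ and vanishes outside $U_2$. By (5),
$$|\hat\chi(\xi)|\ll L^5e^{-L}(\tau/|\xi|)^3\qquad(|\xi|\ge\tau).$$

Let $\eta(V)=\|\hat K\|_{L^2(|\xi|>V)}$. For $T\le V\le3T$ define $K_V$ by $\hat K_V=\hat K\mathbf 1_{|\xi|\le V}$, and put
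$$u=\chi K_V,\qquad q=(1-\chi)K_V,\qquad g=K-u=(K-K_V)+q .$$
Since $\hat u=\hat\chi*\hat K_V$ and $\|\hat K_V\|_1\ll T$,
$$|\hat q(\xi)|=|\hat u(\xi)|\le L^Ce^{-L}|\xi|^{-3}\qquad(|\xi|\ge V+\tau).\tag{12}$$
In particular $\|\nabla q\|\le8\pi T\|q\|+L^Ce^{-L}$.

We now use the standard fact that a nearly band-limited function cannot concentrate on a thin set. For $j\ge1$, the one-dimensional Sobolev inequality in the radius gives
$$\sup_{\Gamma_j}|q|^2\ll|\Gamma_j|^{-1}\int_{\Gamma_j}\big(|q|^2+T^{-2}|\nabla q|^2\big).$$
Since $q=0$ on $U$, we can fix $\gamma$ so small that
$$\|q\|_{L^2(E)}\le C\sqrt\gamma\,\big(\|q\|+T^{-1}\|\nabla q\|\big)\le\tfrac12\|q\|+L^Ce^{-L}.$$
Outside $E$ we have $|q|\le|K-K_V|$. Hence $\|q\|\le2\eta(V)+L^Ce^{-L}$, and
$$\|g\|\le3\eta(V)+L^Ce^{-L}.\tag{13}$$

The function $g\in\mathcal R$ vanishes outside $E\cup U_2$, so $\|g\|_*^2\ll L^5\|g\|^2$. Apply (10) with $V+\tau$ in place of $V$. Its error term is $O(L^{3-10+5}\|g\|^2)$. By (12), (13) and $\mathcal E(K)\le e^{-2L}$,
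$$\eta(V+2\tau)\le CL^{-1}\|g\|+L^Ce^{-L}\le e^{-1}\eta(V)+L^Ce^{-L}.$$

Starting from $\eta(T)\le1$ and iterating $L$ times, we get $\eta(3T)\le L^Ce^{-L}$. Finally $K=g$ outside $U_2$, and $U_2$ lies in $|x|\le L^p$. So (13) with $V=3T$ bounds the spatial tail. ∎

#### 5.3.2. Proof of Lemma 3

Note that $\ell\le R$. Let $C_1R\lambda\le Y\le L^{p+1}$, and let $\mu(Y)$ be the total length of the deficient intervals whose left endpoint is in $[Y,1.1Y]$. These intervals lie in $[Y,1.2Y]$. Only $O(\log L)$ values of $Y$ are needed, so it suffices to prove $\mu(Y)\ll RL^{-1/5}$.

*Case $Y\le RL^{1/10}$.* Apply (F3) with $Z=Y^2$ and $N=G/c_1\le Z$. We have $N/\delta_Z\ll G\lambda$ and $Y\ell\ge C_1G\lambda/100$. Thus $N/\delta_Z\le Y\ell$ if $C_1$ is large.

If $[a,a+\ell]$ is one of our deficient intervals, then $(a+\ell)^2-a^2\ge2Y\ell$. So every integer in $[a^2,a^2+Y\ell]$ is exceptional in (F3). These sets of integers are disjoint. Therefore $Y\mu(Y)\ll Y^2G^{-1/3}$, which gives the claim.

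*Case $Y>RL^{1/10}$.* Use (6) with $\psi\ge0$ supported in the unit disc and $t=4/\ell=400R/G\le Y$. Fix $\epsilon=1/(20(p+1))$, so that $Y^\epsilon\le L^{1/20}$.

Let $\rho$ lie in the middle half of one of our deficient intervals. The function $\psi_t*\sigma_\rho$ is $O(t/Y)$ and vanishes unless $|x|$ lies in that interval. By the divisor bound,
$$1+B_t(\rho)\ll(t/Y)GY^\epsilon\ll L^{-1/20}.$$
Hence $|B_t(\rho)|\ge1/2$.

Fix a smooth $W\ge\mathbf 1_{[1,1.2]}$ supported in $[1/2,2]$. By (F4) and integration by parts,
$$\int W(\rho/Y)J(r\rho)J(s\rho)\,d\rho\ll(rs)^{-1/2}(1+Y|r-s|)^{-3}.$$
Expanding the square in (6) and using (7), we obtain
$$\mu(Y)\ll\int W(\rho/Y)B_t(\rho)^2d\rho\ll\sum_{l\ne0}\frac{|\hat\psi(l/t)|}{|l|^{1/2}}D_{Y,1}(|l|)\ll Y^\epsilon\sum_{l\ne0}|\hat\psi(l/t)|\Big(\frac1{|l|}+\frac1Y\Big).$$
The last sum is $O(t+t^2/Y)$ for every $t>0$. Thus $\mu(Y)\ll L^{1/20}R/G$, which gives the claim.

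When $R=R_0$, a single interval has length $\ell\ge R_0/(100\log^3L)>R_0L^{-1/6}$. So there are no deficient intervals in the stated range. ∎

#### 5.3.3. Proof of Lemma 4

The function $F(s)=\hat g(s,0)$ is entire of exponential type at most $2\pi R$. On $\mathbb R$ it is real and bounded by $\|g\|_1\le2R$. Put
$$\Theta(s)=F(s)\left(\frac{\sin(2\pi R(s-\rho)/L)}{2\pi R(s-\rho)/L}\right)^L .$$
This function has type at most $4\pi R$. Its modulus attains a maximum $M\ge|F(\rho)|$ on $\mathbb R$, say at $s_0$. If $|s_0-\rho|>L/R$, then $M\le2R(2\pi)^{-L}$ and we are done.

Otherwise $s_0\notin\Omega_R$ and $2C_1R\lambda<s_0\le L^p+L/R$. So $s_0$ lies in an interval of length $\ell$ that is contained in $[C_1R\lambda,L^{p+1}]$ and is not deficient. Choose $G$ points of $\Lambda$ in it. Their squares are distinct integers, so the points are at least $1/(2L^{p+1})$ apart. At each of them $|\Theta|\le\mathcal E(g)^{1/2}$.

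Bernstein's inequality gives $|\Theta^{(G)}|\le(4\pi R)^GM$ on $\mathbb R$. Lagrange interpolation at the chosen points then yields
$$M\le G\,(2\ell L^{p+1})^{G-1}\mathcal E(g)^{1/2}+\frac{(4\pi R\ell)^G}{G!}M .$$
The last coefficient is at most $(4\pi e/100)^G\le1/2$. Hence $M\le L^{CG}\mathcal E(g)^{1/2}$, and $G\log L\ll L/\log^2L$. ∎

#### 5.3.4. Proof of Theorem 3

Let $K$ satisfy the hypotheses of Lemma 2. We shall prove that
$$A(K)\ge cL/\sqrt{\log L}.\tag{14}$$
Write $Q$ for factors of the form $\exp(CL/\log^2L)$, which absorb fixed powers of $L$. Put
$$\theta(R)=e^{-L}+\|K\|_{L^2(|x|>R)},\qquad A_R=|\{x:K(x)\ne0,\ R/4\le|x|\le R\}| .$$

*Step 1: the spectrum of a truncation.* Let $R_0\le R\le2L^p$ and $g=K\mathbf 1_{|x|\le R}$. Since $A(K)\le L$, we have $\|K-g\|_*\ll\sqrt L\,\theta(R)$. Theorem 1 then gives $\mathcal E(g)^{1/2}\ll\sqrt L\,\theta(R)$. Using Lemma 4 for $|\xi|\le L^p$ and Lemma 2 for $|\xi|>L^p$, we get
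$$\|\hat g\|_{L^2(|\xi|\notin\Sigma_R)}\le Q\,\theta(R).\tag{15}$$
Equivalently, $\|g-g_1\|\le Q\,\theta(R)$, where
$$g_1(r)=2\pi\int_{\Sigma_R}\hat g(\rho)J(r\rho)\,\rho\,d\rho .$$

*Step 2: passage to one dimension.* Let $\omega$ be the convolution of $\mathbf 1_{[3R/8,9R/8]}$ with $L+1$ uniform densities on $|r|\le R/(8(L+1))$. Then $0\le\omega\le1$, $\omega=1$ on $[R/2,R]$, and $\omega$ is supported in $[R/4,5R/4]$. Moreover $|\omega^{(j)}|\le(CL/R)^j$ for $j\le L$. Leibniz's rule and (F4) give
$$\big|\partial_r^L\big(\omega(r)a_\pm(r\rho)\big)\big|\le(CL/R)^L(R\rho)^{-1/2}.$$

Let $\mathcal F$ be the one-dimensional Fourier transform in $r$. After $L$ integrations by parts we have, for an absolute constant $C_2$,
$$\big|\mathcal F[\omega(r)J(r\rho)](s)\big|\ll(R/\rho)^{1/2}\sum_\pm\Big(\frac{C_2L}{R|s\mp\rho|}\Big)^L .$$

Let $\Sigma'$ be the neighborhood of radius $eC_2L/R$ of $\Sigma_R\cup(-\Sigma_R)$. For positive $\rho\in\Sigma_R$, the last expression has norm at most $L^Ce^{-L}\rho^{-1/2}$ in $L^2(\mathbb R\setminus\Sigma')$. Since $\Sigma_R\subset[0,L^p]$ and $|\hat g|\le\sqrt L$, Minkowski's inequality bounds the corresponding norm of $\mathcal F[\omega g_1]$ by $L^Ce^{-L}$. Also $\|\omega(g-g_1)\|_{L^2(\mathbb R)}\ll\|g-g_1\|$. Therefore
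$$\|\mathcal F[\omega g]\|_{L^2(\mathbb R\setminus\Sigma')}\le Q\,\theta(R).\tag{16}$$

*Step 3: halving the radius.* By Lemma 3 and $L/R\le R\lambda$,
$$|\Sigma'|\ll R\lambda+\frac LR\Big(1+\frac{RL^{-1/6}}{\ell}\Big)\ll R\lambda .$$
The function $\omega g$ on $\mathbb R$ vanishes outside a set of length $O(A_R/R)$. The product of these two measures is $O(\lambda A_R)$, in which the radius has cancelled. By (F1) with $d=1$ and (16),
$$\|\omega g\|_{L^2(\mathbb R)}\le Q\,e^{C\lambda A_R}\theta(R).$$
Since $\omega g=K$ on $[R/2,R]$, it follows that
$$\theta(R/2)\le Q\,e^{C\lambda A_R}\theta(R).\tag{17}$$

Choose $k$ with $L^p\le2^kR_0<2L^p$, so that $k\ll\log L$. Lemma 2 gives $\theta(2^kR_0)\le L^Ce^{-L}$. Apply (17) for $R=2^kR_0,2^{k-1}R_0,\dots,2R_0$. The corresponding areas $A_R$ total at most $2A(K)$. Hence
$$\theta(R_0)\le\exp\big(C\lambda A(K)+CL/\log L-L\big).\tag{18}$$

*Step 4: the central disc.* Take $R=R_0$ in Step 1. By the last assertion of Lemma 3, $\Sigma_{R_0}\subset[0,C\sqrt{\lambda L}]$. Apply (F1) with $d=2$, and then (15) and (18):
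$$1\le\|g\|+\theta(R_0)\le\exp\Big(C\sqrt{\lambda A(K)L}+C\lambda A(K)+\frac{CL}{\log L}-L\Big).$$
For large $L$ this forces $\lambda A(K)\ge cL$, which is (14).

*Step 5: conclusion.* Given $A\ge2$, take $L=\lceil C_3A\sqrt{\log A}\rceil$. If $C_3$ is a large absolute constant, then $L$ is large enough for the above argument, $L\ge A$, and $cL/\sqrt{\log L}>A$. By (14), every $K\in\mathcal R$ with $\|K\|=1$ and $A(K)\le A$ has $\mathcal E(K)>e^{-2L}$. This proves (3) by homogeneity.

For (4), apply (3) to $K\mathbf 1_E$, and note that Theorem 1 gives
$$\mathcal E(K\mathbf 1_E)^{1/2}\le\mathcal E(K)^{1/2}+C\|K\mathbf 1_{E^c}\|_* .\qquad∎$$

#### 5.3.5. Proof of Theorem 4

We accumulate Fourier zeros by convolution, as is done for common tiles of several lattices in [11, 12]. Put $R=\sqrt{A/\pi}$ and $Y=c_2R\sqrt{\log R}$. Let $a>0$ satisfy $J_1(2\pi a)=0$.

Landau's theorem [15] gives $\#(\Lambda\cap[0,y])\ll y^2/\sqrt{\log y}$ for $y\ge2$. By partial summation,
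$$\sum_{\rho\in\Lambda,\ \rho\le Y}a/\rho\ll Y/\sqrt{\log Y}.$$
This sum is at most $R/2$ if $c_2$ is small and $R$ is large.

Put $N=\lfloor RY/(2e)\rfloor$. Let $K$ be the convolution of $\varphi_{R/2,N}$ with all the densities $\varphi_{a/\rho,1}$ for $\rho\in\Lambda$, $\rho\le Y$. It is a radial probability density supported in $|x|\le R$, and it is of class $C^2$ by (5).

By construction $\hat K(m)=0$ for $0<|m|\le Y$. For the other $m\ne0$, (5) gives
$$\mathcal E(K)\le e^{-2N}\sum_{|m|>Y}(Y/|m|)^{2N}\ll Y^2e^{-2N}.$$
Since $N\asymp A\sqrt{\log A}$, the theorem follows. ∎

## 6. Conclusion

For a bounded density, some product kernels give the Riemann-sum estimator the limiting variance of the empirical estimator with one term per observation. Outside degenerate cases, no square-integrable radial kernel with support of finite area does so, however its rings are arranged. For large $A$, the least excess variance at area $A$ lies between $\exp(-CA\sqrt{\log A})$ and $\exp(-cA\sqrt{\log A})$. The best constant in the exponent is not determined here, and we do not know whether discs are asymptotically optimal among supports of a given area.

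## Abbreviations

FGT: Foster, Greer and Thorbecke

## References

[1] Amrein, W. O., Berthier, A. M. (1977). On support properties of $L^p$-functions and their Fourier transforms. *J. Funct. Anal.*, 24, 258–267.

[2] Beck, J. (1989). On a lattice point problem of H. Steinhaus. *Studia Sci. Math. Hungar.*, 24, 263–268.

[3] Benedicks, M. (1985). On Fourier transforms of functions supported on sets of finite Lebesgue measure. *J. Math. Anal. Appl.*, 106, 180–183.

[4] Ciss, Y., Dia, G., Diakhaby, A. (2014). Bidimensional non-parametric estimation of well-being distribution and poverty index. *Afrika Statistika*, 9, 695–725.

[5] Ciss, Y., Sinclair, M. D., Bangoura, M. D., Diakhaby, A. (2026). Bivariate radialsymmetric kernel density estimation of well-being distribution and poverty index. *Amer. J. Theor. Appl. Stat.*, 15(5), 177–201.

[6] Dia, G. (2008). Estimation nonparamétrique de la distribution des revenus et de l'indice de pauvreté. *C. R. Acad. Sci. Paris*, 346, 907–912.

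[7] Duclos, J.-Y., Sahn, D. E., Younger, S. D. (2006). Robust multidimensional poverty comparisons. *Economic Journal*, 116, 943–968.

[8] Foster, J., Greer, J., Thorbecke, E. (1984). A class of decomposable poverty measures. *Econometrica*, 52, 761–766.

[9] Huxley, M. N. (2003). Exponential sums and lattice points III. *Proc. London Math. Soc.*, 87, 591–609.

[10] Jaming, P. (2007). Nazarov's uncertainty principles in higher dimension. *J. Approx. Theory*, 149, 30–41.

[11] Kolountzakis, M. N., Papageorgiou, E. (2021). Functions tiling with several lattices. arXiv:2106.11701.

[12] Kolountzakis, M. N., Wolff, T. (1999). On the Steinhaus tiling problem. *Mathematika*, 46, 253–280.

[13] Kovrijkine, O. (2002). On the $L^2$-norms of periodizations of functions. arXiv:math/0202020.

[14] Kulikov, A., Nazarov, F., Sodin, M. (2023). Fourier uniqueness and non-uniqueness pairs. arXiv:2306.14013.

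[15] Landau, E. (1908). Über die Einteilung der positiven ganzen Zahlen in vier Klassen nach der Mindestzahl der zu ihrer additiven Zusammensetzung erforderlichen Quadrate. *Arch. Math. Phys.*, 13, 305–312.

[16] Matomäki, K., Radziwiłł, M. (2020). Multiplicative functions in short intervals II. arXiv:2007.04290.

[17] Nazarov, F. L. (1994). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.*, 5, 663–717.

[18] Nilchian, M., Ward, J. P., Vonesch, C., Unser, M. (2015). Optimized Kaiser–Bessel window functions for computed tomography. *IEEE Trans. Image Process.*, 24(11), 3826–3833.

[19] Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.

[20] Wu, Z. (1997). Compactly supported radial functions and the Strang–Fix condition. *Appl. Math. Comput.*, 84, 115–124.
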